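\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\U}{\boldsymbol{U}}

\begin{document}

\title{Capacity of Waveform Channels to Within a Constant for All Time-Limited Pulses and H\"older Gaussian Phase Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous-time channel with phase noise and additive white Gaussian noise is studied for linear modulation and unlimited oversampling. The pulse is any time-limited function of finite energy. The phase noise is any Gaussian process with stationary increments that is H\"older continuous in mean square. For every signal-to-noise ratio (SNR) $\rho\ge1$, the capacity per symbol is determined to within a gap that depends only on the pulse and the H\"older parameters. There are two cases. If the pulse is a linear combination of symbol-spaced shifts of a non-overlapping pulse, the formula is $\frac12\log(\rho/\epsilon^2)$, where $\epsilon^2$ is the error of a linear decision-feedback phase detector. For every other time-limited pulse the formula is $\log\rho$, so that phase noise costs a bounded number of bits. For rectangular pulses, $\epsilon^2$ is given explicitly in terms of the phase noise spectrum. For Wiener phase noise, every pre-log from $1/2$ to $1$ occurs, and cosine-squared pulses have pre-log $7/12$.
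\end{abstract}

\section{Introduction}
The phase of an oscillator drifts in continuous time, and the spectrum of the drift depends on the device. A Wiener process describes white frequency noise \cite{Demir}. Phase-locked loops and flicker frequency noise lead to other spectra.

For \emph{discrete-time} channels with one sample per symbol, these differences hardly matter at high signal-to-noise ratio (SNR). Lapidoth \cite{Lapidoth} proved that the pre-log is $1/2$ for all stationary ergodic phase noise of finite entropy rate.

Less is known for \emph{continuous-time} channels. For Wiener phase noise and rectangular pulses, Ghozlan and Kramer obtained a pre-log of $1/2$ with oversampling and amplitude modulation \cite{GK13}. In \cite{GK14}, which is our starting point, they gained another $1/4$ by comparing the samples on the two sides of a symbol boundary. Their model omits the effect of the receive filter. Barletta and Kramer extended the lower bound $3/4$ to the model with filtering \cite{BKlower}. Upper bounds for the simplified model \cite{BKupper,BR17,BR20} show that $3/4$ is exact there for $\mathrm{SNR}^x$ samples per symbol, $1/2\le x\le1$. Waveform design for Wiener phase noise is considered in \cite{Barletta}. The paper \cite{GK17} treats cosine-squared pulses numerically and poses non-Wiener phase noise as an open problem.

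We determine the capacity of the waveform channel to within a constant, for every time-limited pulse and every Gaussian phase noise with stationary increments that satisfies a H\"older condition. The value $3/4$ turns out to be special in both respects. For rectangular pulses and a phase spectrum of order $|f|^{-\alpha}$, the pre-log is $1-1/(2\alpha)$. If the rectangular pulse is made slightly longer than the symbol interval, the pre-log is $1$ for the whole class of phase noise processes.

The idea that overlapping pulses reveal phase differences through the intensity is used by Tasbihi and Kschischang for direct detection \cite{Tukey}, and square-law detection is known to lose few bits \cite{MS,TK}. Those results do not cover our channel. White noise cannot be squared before it is filtered, and filtering converts phase noise into amplitude noise. Our main tool is an iterative receiver whose errors are no larger than the additive noise in a second-order sense, however small the H\"older exponent is.

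Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:eval} evaluates the formula and Section~\ref{sec:conc} concludes.

\section{Waveform Model}
\label{sec:model}
We write $j=\sqrt{-1}$ and $X^n=(X_1,\ldots,X_n)$. Logarithms are natural, $h(\cdot)$ is differential entropy, $\Id$ is the identity, and $^*$ denotes the adjoint or conjugate. White noise $W$ on a measure $\mu$ is a zero-mean Gaussian family $\langle w,W\rangle$, linear in real $w\in L^2(\mu)$, with variance $\int w^2d\mu$. The real and imaginary parts of complex white noise are independent white noises.

The symbol interval is $1$. The pulse $g\in L^2(\mathbb R)$ is complex, is not zero, and vanishes outside $[0,m]$ for an integer $m$. The receiver observes
\begin{align}
Y(t)=X(t)e^{j\Theta(t)}+\rho^{-1/2}N(t),\qquad X(t)=\sum_{k=1}^nX_k\,g(t-k)
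\label{eq:channel}
\end{align}
where $N(t)$ is complex white noise on Lebesgue measure and $\sum_k\E|X_k|^2\le n$. We call $\rho$ the SNR. The output of any multi-sample receiver is a function of $Y$.

The phase is $\Theta(t)=\Theta_0+B(t)$, where $\Theta_0$ is uniform on $[-\pi,\pi)$. The process $B$ is zero-mean Gaussian with continuous paths and stationary increments, $B(0)=0$, and
\begin{align}
\E[B(t)^2]\le\Lambda|t|^{2s}\quad\text{for }|t|\le1
\label{eq:holder}
\end{align}
for some $0<s\le1$ and $\Lambda<\infty$. The input, $\Theta_0$, $B$ and the additive noise are independent. Note that $e^{j\Theta(t)}$ is stationary. We say that $B$ has spectrum $S$ if $S\ge0$ is even and $\E[B(t)^2]=\int|e^{j2\pi ft}-1|^2S(f)df$. Wiener phase noise of linewidth $\beta$ has $\E[B(t)^2]=2\pi\beta|t|$ and $S(f)=\beta/(2\pi f^2)$.

The letter $c$ denotes positive constants that depend only on $(g,s,\Lambda)$ and may change from line to line.

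\subsection{Two Classes of Pulses}
A pulse $p$ is \emph{non-overlapping} if $p(t)p(t-k)=0$ almost everywhere for each integer $k\ne0$. We call $g$ \emph{reducible} if
\begin{align}
g(t)=\sum_{i=0}^r\gamma_i\,p(t-i),\qquad\gamma_0\gamma_r\ne0
\label{eq:reducible}
\end{align}
for a time-limited non-overlapping $p$ of unit energy. In that case $r<m$ and $p$ vanishes outside $[0,m]$. We fix one representation and write $\gamma(z)=\sum_i\gamma_iz^i$. Otherwise we call $g$ \emph{irreducible}.

For $t\in[0,1)$ define
\begin{align}
g_t(z)=\sum_{i=0}^{m-1}g(t+i)z^i.
\end{align}
Then $g$ is reducible if and only if $g_t/g_{t'}$ is a monomial (a constant times an integer power of $z$) for almost all pairs $(t,t')$ with $g_t,g_{t'}\neq0$. Indeed, (\ref{eq:reducible}) gives $g_t(z)=p(t+d)z^d\gamma(z)$ for an integer $d=d(t)$. Conversely, fix $t'$ such that $g_t(z)=y(t)z^{d(t)}g_{t'}(z)$ for almost all $t$. Put $p(t+d(t))=y(t)$, put $p=0$ on the rest of $t+\mathbb Z$, take $\gamma=g_{t'}$, and then shift and normalize.

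Every pulse supported on $[0,1]$ is reducible. The test shows that a rectangular pulse of non-integer length greater than $1$ is irreducible. So is a unit-length rectangular pulse plus a weaker, nonzero echo at a non-integer delay.

\subsection{A Linear Phase Channel}
For reducible $g$, let $T_k=\{t:p(t-k)\ne0\}$ and $d\nu=\sum_{k\in\mathbb Z}|p(t-k)|^2dt$. The sets $T_k$ are disjoint up to null sets. Consider the real channel
\begin{align}
Z(t)=\Phi_k+B(t)+\rho^{-1/2}W(t),\qquad t\in T_k
\label{eq:linear}
\end{align}
where the $\Phi_k$ are i.i.d. standard Gaussian and $W$ is white noise on $\nu$. Suppose $\Phi_0$ is estimated from the past symbols and from a filter $w$ that rejects constant phase offsets. The least mean-square error is
\begin{align}
\epsilon^2(\rho)=\inf_w\bigg\{(1-w_0)^2+\sum_{k\ge1}w_k^2+\E\Big[\Big(\int wB\,d\nu\Big)^2\Big]+\frac1\rho\int w^2d\nu\bigg\}
\label{eq:eps}
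\end{align}
where $w_k=\int_{T_k}w\,d\nu$, and $w$ ranges over real functions in $L^2(\nu)$ with bounded support and $\int w\,d\nu=0$. Since $w_0^2\le\int w^2d\nu$, we have $1/(1+\rho)\le\epsilon^2\le1$.

\section{Capacity to Within a Constant}
\label{sec:main}
As in \cite{GK14}, capacity is defined through mutual information:
\begin{align}
C(\rho)=\limsup_{n\to\infty}\frac1n\sup I(X^n;Y)
\end{align}
with the supremum taken under the power constraint. All results below also hold with $\liminf$.

\begin{theorem}
\label{thm:main}
Let $g$ be a nonzero time-limited pulse of finite energy, and let $B$ be Gaussian with stationary increments and satisfy (\ref{eq:holder}). There is a constant $c=c(g,s,\Lambda)$ such that, for all $\rho\ge1$,
\begin{align}
\left|C(\rho)-\log\rho\right|&\le c\qquad\text{if $g$ is irreducible,}\label{eq:main1}\\
\left|C(\rho)-\frac12\log\frac{\rho}{\epsilon^2(\rho)}\right|&\le c\qquad\text{if $g$ is reducible.}\label{eq:main2}
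\end{align}
\end{theorem}

The following corollaries make (\ref{eq:main2}) explicit. We write $x\asymp y$ if $x/y$ is bounded above and below by positive constants.

\begin{corollary}
\label{cor:rect}
If $g$ is the indicator of $[0,1)$ and $B$ in Theorem~\ref{thm:main} has spectrum $S$, then $C(\rho)$ is within $c$ of
\begin{align}
\frac12\log\rho+\frac12\int_0^1\log\bigg(1+\sum_{l\in\mathbb Z}\frac{\operatorname{sinc}^2(f+l)}{S(f+l)+1/\rho}\bigg)df
\label{eq:rect}
\end{align}
for all $\rho\ge1$, where $\operatorname{sinc}f=\sin(\pi f)/(\pi f)$.
\end{corollary}

\begin{corollary}
\label{cor:power}
Let $g$ be supported on $[0,1]$ with $|g(t)|\asymp(t(1-t))^\zeta$, $\zeta>-1/2$. Let $S(f)\asymp|f|^{-\alpha}$ for $|f|\ge1$, where $\alpha>1$, and let $S$ be bounded away from zero for $|f|\le1$. Then, as $\rho\to\infty$,
\begin{align}
C(\rho)=\left(\frac12+\frac{\alpha-1}{2(\alpha+2\zeta)}\right)\log\rho+O(1).
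\end{align}
\end{corollary}

Rectangular pulses thus have pre-logs $3/4$, $5/6$ and $7/8$ for $\alpha=2$, $3$ and $4$. The cosine-squared pulse of \cite{GK17} has $\zeta=2$, so its pre-log under Wiener phase noise is $7/12$.

\begin{corollary}
\label{cor:wiener}
Let the phase noise be Wiener with $1/\rho\le\beta\le1$, and let $g$ be any unit-energy pulse supported on $[0,1]$. Let $\mathcal E(\delta)$ be the smaller of the energies of $g$ in $[0,\delta]$ and $[1-\delta,1]$, and let $\delta\in(0,1]$ solve $\rho\beta\delta\,\mathcal E(\delta)=1$. Then $C(\rho)$ differs from $\frac12\log(\rho/(\beta\delta))$ by at most a constant that depends only on $g$.
\end{corollary}

In particular, a guard interval of any fixed length gives pre-log $1/2$. Together with (\ref{eq:main1}) and Corollary~\ref{cor:power}, this shows that every pre-log in $[1/2,1]$ occurs for Wiener phase noise.

\section{Upper Bound on Capacity}
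\label{sec:upper}
Revealing $\Theta$ leaves a Gaussian channel with at most $n$ complex dimensions and signal energy at most $cn$. Hence $C(\rho)\le\log(1+c\rho)$, which is the upper bound in (\ref{eq:main1}). In the rest of this section, $g$ is reducible.

On $L^2(T_1\cup\dots\cup T_n,\nu)$, let $K_B$ be the covariance operator of $B$ and define
\begin{align}
\Sigma=K_B+\rho^{-1}\Id,\qquad G\phi=\sum_{k=1}^n\phi_k1_{T_k},\qquad J_n(\rho)=G^*\Sigma^{-1}G.
\label{eq:J}
\end{align}
The $n\times n$ matrices $J_n$ satisfy $J_n(\rho)\preceq J_n(\kappa\rho)\preceq\kappa J_n(\rho)$ for $\kappa\ge1$.

\begin{lemma}
\label{lem:det}
For fixed $\rho$, we have $\frac1n\log\det(\Id+J_n)\to-\log\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
Restrict (\ref{eq:linear}) to $T_1\cup\dots\cup T_n$, so that $I(\Phi^n;Z)=\frac12\log\det(\Id+J_n)$. Let $Z^\circ$ be the family of $\langle w,Z\rangle$ with $\langle w,1\rangle=0$. The remaining observation $\langle1,Z\rangle$ has variance polynomial in $n$, and its noise term has variance $n/\rho$ and is independent of $(Z^\circ,\Phi^n,B)$. Therefore
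\begin{align}
I(\Phi^n;Z)=I(\Phi^n;Z^\circ)+O(\log n)=-\frac12\sum_{k=1}^n\log\operatorname{Var}(\Phi_k|\Phi^{k-1},Z^\circ)+O(\log n).
\end{align}
Since $B$ has stationary increments, the $k$-th variance is the infimum (\ref{eq:eps}) over filters supported in $T_{1-k}\cup\dots\cup T_{n-k}$. It lies in $[\epsilon^2,1]$ and tends to $\epsilon^2$ as $\min(k,n-k)\to\infty$.
\end{IEEEproof}

By (\ref{eq:reducible}), the waveform consists of $n+r$ symbols sent with the pulse $p$ at average power at most $c$. We may therefore assume that $g=p$ and that the average power is at most $c$.

Suppose first that $\E|X_k|^2\le c$ for \emph{every} $k$. Rotating $X_k$ is equivalent to rotating $Y$ on $T_k$. By concavity of mutual information, we may thus take $X_k=A_ke^{j\Phi_{X,k}}$ with phases that are i.i.d. uniform and independent of $A^n$. We have
\begin{align}
I(X^n;Y)&\stackrel{(a)}{=}I(A^n;Y)+I(\Phi_X^n;Y|A^n)\nonumber\\
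&\stackrel{(b)}{\le}\frac n2\log(1+c\rho)+I(\Phi_X^n;Y|A^n)
\label{eq:split}
\end{align}
where $(a)$ is the chain rule and $(b)$ follows by revealing $(\Phi_X^n,\Theta)$ in the first term.

Let $Q_{a,\phi}$ be the law of $Y$ given the amplitudes $a$ and phases $\phi$, and let $Q_a$ be its average over $\phi$. Let $\Delta\sim\mathcal N(0,(\Id+J_n)^{-1})$. We use a standard bound for mixtures (cf.\ \cite{HO}):
\begin{align}
D(Q_{a,\phi}\|Q_a)\le n\log2\pi-h(\Delta\bmod2\pi)+\E\,D(Q_{a,\phi}\|Q_{a,\phi+\Delta}).
\label{eq:mixture}
\end{align}
To see this, compare two laws of a pair $(\phi',Y)$. In the first, $\phi'=\phi+\Delta\bmod 2\pi$ and independently $Y\sim Q_{a,\phi}$. In the second, $\phi'$ is uniform and $Y\sim Q_{a,\phi'}$. Their divergence is the right side of (\ref{eq:mixture}), and that of their $Y$-marginals is the left side.

Each $\Delta_k$ has variance at most $1$, so $\lfloor\Delta_k/2\pi\rfloor$ has bounded entropy. Hence
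\begin{align}
h(\Delta\bmod2\pi)\ge h(\Delta)-cn\ge-\tfrac12\log\det(\Id+J_n)-cn.
\label{eq:wrap}
\end{align}

Next fix $\Delta$ and put $w=\Sigma^{-1}G\Delta$ and $\theta=K_Bw$, so that $G\Delta-\theta=w/\rho$. By the Cameron--Martin formula \cite{Bogachev}, the divergence between the laws of $B$ and $B+\theta$ is $\frac12\langle w,K_Bw\rangle$. Moreover, $Q_{a,\phi+\Delta}$ is the output law when the phase noise is $B+\theta$ and the transmitted phase is $G\phi+w/\rho$. The chain rule for divergence and $|e^{jx}-1|\le|x|$ give
\begin{align}
D(Q_{a,\phi}\|Q_{a,\phi+\Delta})\le\frac12\langle w,K_Bw\rangle+\frac1{2\rho}\sum_{k=1}^na_k^2\int_{T_k}w^2d\nu.
\end{align}
The average over $A^n$ is at most $c\langle w,\Sigma w\rangle=c\,\Delta^TJ_n\Delta$, whose mean is at most $cn$. With (\ref{eq:split})--(\ref{eq:wrap}) we obtain
\begin{align}
I(X^n;Y)\le\frac n2\log\rho+\frac12\log\det(\Id+J_n)+cn.
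\label{eq:upper}
\end{align}

Now let $X^n$ satisfy only the average constraint. Concatenate $l$ independent copies of it, delay them by a uniform element of $\{0,\ldots,n-1\}$, and pad with zeros to length $(l+1)n$. Every symbol of the new input has second moment at most $c$. Its mutual information is at least $l\,I(X^n;Y)$ by concavity, because for each delay the copies are independent and occupy disjoint sets of times, and $e^{j\Theta}$ is stationary. Apply (\ref{eq:upper}) to the new input and let $l\to\infty$. Lemma~\ref{lem:det} gives the upper bound in (\ref{eq:main2}).

\section{Lower Bound on Capacity}
\label{sec:lower}

\subsection{Input and Side Information}
We superpose weak data on a carrier, as is done in Kramers--Kronig reception \cite{KK} and with superposed pilots \cite{JK}. The power ratio does not depend on $\rho$. Fix
\begin{align}
q=m+2+\frac1{2s},\qquad\eta=\min\left\{\frac1{100},\,\frac{2^{-q/2}}4\right\}.
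\end{align}
Let $n\ge m$. Let the real and imaginary parts of $U_1,\ldots,U_n$ be i.i.d. uniform on $[-\eta_0,\eta_0]$, and put $U_k=0$ for other $k$. For a number $\omega$ with $|\omega|=1$, we send the $n+2m$ symbols
\begin{align}
X_k=\tfrac12\,\omega^{-k}(1+U_k),\qquad1-m\le k\le n+m.
\end{align}
The shift of the index set is harmless because $e^{j\Theta}$ is stationary. Let $x_0(t)$ be the waveform for zero data and let $\U_k=(U_k,\ldots,U_{k-m+1})^T$. The receiver uses disjoint sets $T_k=T_0+k$, $1\le k\le n'$, on which $x_0\ne0$ and
\begin{align}
X(t)=x_0(t)\left(1+b(t-k)^T\U_k\right),\qquad\|b\|\le M.
\label{eq:form}
\end{align}
The sets and the function $b:T_0\to\mathbb C^m$ are as follows.
\begin{enumerate}
\item For reducible $g$, take the sets of Section~\ref{sec:model}, $n'=n$, and any $\omega$ with $\gamma(\omega)\ne0$. Then $b_i=\gamma_i\omega^i/\gamma(\omega)$ is constant, with $\gamma_i=0$ for $i>r$.
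\item For irreducible $g$, take $n'=n+m-1$ and $b_i(t)=g(t+i)\omega^i/g_t(\omega)$. Let $T_0$ be the set of $t\in[0,1)$ with $g_t(\omega)\ne0$ and $\|b(t)\|\le M$. The constants $\omega$ and $M$ are chosen in Lemma~\ref{lem:rank}.
\end{enumerate}
Set $\eta_0=\eta/(M\sqrt{2m})$, so that $M\|\U_k\|\le\eta$. Since $\sum_ib_i=1$, we have $M\sqrt m\ge1$ and $|X_k|\le1$.

Let $d\mu=|x_0|^2dt$ on $T_1\cup\dots\cup T_{n'}$, and let $\Hs$ be the real space $L^2(\mu)$. The measure $\mu$ is periodic and has mass at most $cn$. Write $X/x_0=ae^{j\varphi}$, where $|a-1|\le\eta$ and $|\varphi|\le2\eta$.

We give the receiver $\Theta_0$ and a coarse description $V$ of $B$. For each interval $[l,l+1]\subset[0,n+2m]$ with integer $l$, let $L_l$ be the least positive integer such that $B$ varies by at most $\eta/2$ on every subinterval of length $1/L_l$. By (\ref{eq:holder}) and Kolmogorov's continuity theorem \cite[Ch.~I]{RY}, each moment of the H\"older seminorm of order $s/2$ of $B$ on $[l,l+1]$ is bounded in terms of $s$ and $\Lambda$. Hence $\E L_l\le c$.

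Round $B$ at the points $l+i/L_l$ to the nearest multiple of $\eta$. Successive rounded values differ by $0$ or $\pm\eta$, and the first is $0$. Let $V$ list the $L_l$ and these differences. Then $H(V)\le cn$, and $V$ determines a step function $B_0$ with $|B-B_0|\le\eta$. We have
\begin{align}
I(U^n;Y)&\stackrel{(a)}{\ge}I(U^n;Y,\Theta_0,V)-H(V)-I(\Theta_0;Y|U^n,B)\nonumber\\
&\stackrel{(b)}{\ge}I(U^n;Y,\Theta_0,V)-cn-\log(1+c\rho n)
\label{eq:genie}
\end{align}
where $(a)$ uses the chain rule and $I(U^n;\Theta_0|Y)\le I(\Theta_0;U^n,B,Y)$, and $(b)$ uses the capacity of one complex Gaussian dimension. The last term is $o(n)$.

With this side information the receiver forms
\begin{align}
\tilde Y=Ye^{-j\Theta_0}/x_0=ae^{j\Gamma}+\rho^{-1/2}W,\qquad\Gamma=B+\varphi,\qquad|\Gamma-B_0|\le3\eta
\end{align}
where $W$ is complex white noise on $\mu$.

\subsection{Separating Amplitude and Phase}
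We first find a subspace that contains the trackable part of $\Gamma$ for all data.

\begin{lemma}
\label{lem:proj}
There are a deterministic orthogonal projection $P$ of finite rank on $\Hs$ and a function $v\ge0$ such that, with pointwise statements holding $\mu$-almost everywhere,
\begin{enumerate}
\item[(i)] $|(Pf)(t)|^2\le\rho\,v(t)\|f\|^2$ for all $f\in\Hs$;
\item[(ii)] $(\Id-P)B$ has covariance operator at most $\Id/\rho$ and variance at most $v(t)$ at time $t$;
\item[(iii)] $\|(\Id-P)\varphi\|^2\le cn/\rho$ for all data;
\item[(iv)] $\int\min(v,1)^q\,d\mu\le cn/\rho$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Define an auxiliary Gaussian process, independent of $B$, by
\begin{align}
\Xi(t)=\im\sum_{l\ge1}(2M)^{-l}\,\Upsilon_{k,l}^T\,b(t-k)^{\otimes l},\qquad t\in T_k
\end{align}
where the real and imaginary parts of all entries of the vectors $\Upsilon_{k,l}\in\mathbb C^{m^l}$ are i.i.d. standard Gaussian. For $t,t'\in T_k$, the bound $\|b^{\otimes l}-b'^{\otimes l}\|\le lM^{l-1}\|b-b'\|$ and $\sum_l l^24^{-l}<1$ give
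\begin{align}
\E[(\Xi(t)-\Xi(t'))^2]\le\|b(t-k)-b(t'-k)\|^2/M^2.
\label{eq:Xi}
\end{align}
Let $(\lambda_i,\psi_i)$ be the orthonormal eigenpairs of the trace-class covariance operator of $B+\Xi$. Let $P$ project onto the $\psi_i$ with $\lambda_i>1/\rho$, and put
\begin{align}
v(t)=\sum_i\min(\lambda_i,1/\rho)\,\psi_i(t)^2.
\end{align}
Part (i) is the Cauchy--Schwarz inequality. Part (ii) holds for $B+\Xi$, and so by independence it holds for both $B$ and $\Xi$.

Write $\Xi=R\Upsilon$ with $R$ real-linear. Part (ii) for $\Xi$ says that $\|(\Id-P)R\|^2\le1/\rho$. The series for $\log(1+z)$ shows that $\varphi=Ry$, where $y_{k,l}=(-1)^{l+1}(2M\U_k)^{\otimes l}/l$. Since $\|y\|^2\le n'\sum_l(2\eta)^{2l}\le n'$, part (iii) follows.

For (iv), the minimum mean-square error of estimating $(B+\Xi)(t)$ from $B+\Xi$ plus $\rho^{-1/2}$ times white noise is
\begin{align}
\sum_i\frac{\lambda_i}{1+\rho\lambda_i}\psi_i(t)^2\ge\frac{v(t)}2.
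\end{align}
Let $0<x\le1$. Partition $T_k$ according to the values of $t$ and $b(t-k)$. By (\ref{eq:holder}) and (\ref{eq:Xi}), at most $cx^{-m-1/(2s)}=cx^{2-q}$ cells are needed to make the variance of every increment of $B+\Xi$ within a cell at most $x$. Averaging the observation over the cell $\mathcal C$ that contains $t$ gives an error of at most $x+1/(\rho\mu(\mathcal C))$. Thus $v(t)>4x$ implies $\mu(\mathcal C)<1/(\rho x)$, and
\begin{align}
\mu\{v>4x\}\le cn\,x^{1-q}/\rho.
\end{align}
Inserting this in $\int_0^1qy^{q-1}\mu\{v>y\}dy$ proves (iv).
\end{IEEEproof}

The next lemma is the central step. The untracked phase noise attenuates the signal, and for rough phase noise this effect can be much larger than $\rho^{-1/2}$. We show that it is essentially deterministic and can be inverted.

\begin{lemma}
\label{lem:lin}
From $(\tilde Y,B_0)$ and independent randomness, the receiver can compute
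\begin{align}
Z_a=F(a)+E_a,\qquad Z_\varphi=\varphi+B+E_\varphi
\end{align}
where $F$ is a deterministic map on $\{a\in\Hs:|a-1|\le\eta\}$ with
\begin{align}
\|F(a)-F(a')-(a-a')\|\le\eta\|a-a'\|
\label{eq:F}
\end{align}
and where, for every deterministic linear map $L:\Hs\to\mathbb R^d$ with $\|L\|\le1$,
\begin{align}
\E\|LE_a\|^2+\E\|LE_\varphi\|^2\le c\,(d+n)/\rho.
\label{eq:errors}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{1) The receiver.} We use fresh noise in each iteration, a device familiar from the analysis of nonconvex estimators \cite{NJS}. Let $i_0=\lceil\log_2\rho\rceil$ and $\sigma_i^2=2^{i+1}/\rho$ for $0\le i\le i_0$. Since $\sigma^{-2}\equiv\sum_i\sigma_i^{-2}<\rho$, the receiver can produce
\begin{align}
Y_i=ae^{j\Gamma}+\sigma_iW_i,\qquad0\le i\le i_0
\end{align}
with independent complex white noises $W_i$. It first adds noise to $\tilde Y$ to reach the level $\sigma^2$. It then adds $\sigma_i\tilde W_i-\sigma^2\sum_l\sigma_l^{-1}\tilde W_l$, where the $\tilde W_l$ are new independent complex white noises.

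Start with $\hat\Gamma_{i_0}=B_0$. For $i=i_0,\ldots,0$, let $\tilde\Gamma_i$ be $\hat\Gamma_i$ clipped pointwise to $[B_0-4\eta,B_0+4\eta]$, and put
\begin{align}
Z_i=\tilde\Gamma_i+\im\big(Y_ie^{-j\tilde\Gamma_i}\big),\qquad\hat\Gamma_{i-1}=PZ_i.
\end{align}
The outputs are $Z_\varphi=Z_0$ and $Z_a=\re(Y_0e^{-j\tilde\Gamma_0})$.

Write $W_ie^{-j\tilde\Gamma_i}=W_i''+jW_i'$. The function $\tilde\Gamma_i$ depends only on $U^n$, $B$ and the $W_l$ with $l>i$. By circular symmetry, all $W_i'$ and $W_i''$ are therefore independent white noises, independent of $(U^n,B)$.

The tracking error $d_i=\Gamma-\tilde\Gamma_i$ satisfies $|d_i|\le7\eta$. Let $\chi$ denote clipping to $[-7\eta,7\eta]$ and define, pointwise in time,
\begin{align}
f_a(x)=a\sin\chi(x)-\chi(x).
\end{align}
This function is odd. It is $2\eta$-Lipschitz because $|a\cos x-1|\le\eta+49\eta^2/2\le2\eta$ for $|x|\le7\eta$. We have $Z_i=\Gamma+f_a(d_i)+\sigma_iW_i'$, and so
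\begin{align}
\Gamma-\hat\Gamma_{i-1}=(\Id-P)B+(\Id-P)\varphi-Pf_a(d_i)-\sigma_iPW_i'.
\label{eq:true}
\end{align}

\emph{2) An ideal recursion.} Fix the data. We compare (\ref{eq:true}) with
\begin{align}
e_{i_0}=0,\qquad e_{i-1}=(\Id-P)B-Pf_a(e_i)-\sigma_iPW_i'.
\label{eq:ideal}
\end{align}
Let $\xi$ be the standard Gaussian sequence formed by the normalized Karhunen--Lo\`eve coefficients of $(\Id-P)B$ and the coordinates of $PW_i'$, $i\ge1$. Each $e_i$ is an odd function of $\xi$, so $\E e_i(t)=0$.

As a map into $\Hs$, $e_i$ is $4\sigma_i$-Lipschitz with respect to square-summable changes of $\xi$. This follows by induction from Lemma~\ref{lem:proj}(ii), since
\begin{align}
\rho^{-1/2}+8\eta\sigma_i+\sigma_i\le(2+8\eta)\sqrt2\,\sigma_{i-1}\le4\sigma_{i-1}.
\end{align}
By Lemma~\ref{lem:proj}(i) and (ii), the scalar $e_{i-1}(t)$ has Lipschitz constant at most
\begin{align}
\sqrt{v(t)}+\sqrt{\rho v(t)}\,(8\eta+1)\sigma_i\le3\sigma_i\sqrt{\rho v(t)}.
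\end{align}
A real $\ell$-Lipschitz function of a standard Gaussian sequence has variance at most $\ell^2$, and it deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\ell^2)}$ \cite{Bogachev,Ledoux}. Hence
\begin{align}
\Pr\{|e_i(t)|>\eta\}\le\min\left\{1,\,2\exp\left(-\frac{\eta^2}{72\cdot2^iv(t)}\right)\right\}\le c\,2^{iq}\min(v(t),1)^q.
\end{align}
Lemma~\ref{lem:proj}(iv) now gives
\begin{align}
\E\,\mu\{|e_i|>\eta\}\le c\,2^{iq}n/\rho.
\label{eq:bad}
\end{align}

\emph{3) Comparison.} At each time, $d_i$ is the point nearest to $\Gamma-\hat\Gamma_i$ in the interval $\Gamma-B_0+[-4\eta,4\eta]$. This interval contains $[-\eta,\eta]$, so
\begin{align}
|d_i-\chi(e_i)|\le|\Gamma-\hat\Gamma_i-e_i|+14\eta\,1\{|e_i|>\eta\}.
\end{align}
Put $\delta_i^2=\E\|d_i-\chi(e_i)\|^2$. Subtract (\ref{eq:ideal}) from (\ref{eq:true}), and use $f_a(e_i)=f_a(\chi(e_i))$, Lemma~\ref{lem:proj}(iii) and (\ref{eq:bad}). We get
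\begin{align}
\delta_{i-1}\le2\eta\,\delta_i+c\,2^{iq/2}\sqrt{n/\rho}.
\end{align}
Since $2\eta\,2^{q/2}\le1/2$, $(2\eta)^{i_0}\le1/\rho$ and $\delta_{i_0}\le c\sqrt n$, summing the recursion yields
\begin{align}
\delta_0^2\le cn/\rho.
\label{eq:delta}
\end{align}

\emph{4) The errors.} Define $F(a)=a\,\E[\cos\chi(e_0)]$, where the expectation is over $\xi$ with $a$ fixed in (\ref{eq:ideal}). Then
\begin{align}
E_\varphi&=f_a(e_0)+\sigma_0W_0'+[f_a(d_0)-f_a(e_0)]\\
E_a&=[a\cos\chi(e_0)-F(a)]+\sigma_0W_0''+a[\cos d_0-\cos\chi(e_0)].
\end{align}
In each line, the first term is a zero-mean $c\rho^{-1/2}$-Lipschitz function of $\xi$. Its inner product with a fixed unit vector thus has second moment at most $c/\rho$, and the same holds for the second term. The third term has mean energy at most $cn/\rho$ by (\ref{eq:delta}). This proves (\ref{eq:errors}).

Finally, $|f_a(x)-f_{a'}(x)|\le7\eta|a-a'|$. If (\ref{eq:ideal}) is run with $a$ and $a'$ and the same $\xi$, induction shows that the iterates differ in norm by at most $8\eta\|a-a'\|$. Therefore $F(a)-a=a\,\E[\cos\chi(e_0)-1]$ has Lipschitz constant at most $49\eta^2/2+56(1+\eta)\eta^2\le\eta$. This proves (\ref{eq:F}).
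\end{IEEEproof}

\subsection{Estimating the Intensity}
On $T_k$ we have
\begin{align}
\Omega\equiv a^2-1=2\re(b^T\U_k)+|b^T\U_k|^2.
\label{eq:Omega}
\end{align}
For all data, $\Omega$ lies in a fixed subspace of $\Hs$ of dimension at most $(m^2+2m)n'$. Let $\Pi$ be the projection onto it. For two values of the data, $a-a'=(\Omega-\Omega')/(a+a')$ and (\ref{eq:F}) give
\begin{align}
\|F(a)-F(a')-\tfrac12(\Omega-\Omega')\|\le2\eta\|\Omega-\Omega'\|.
\end{align}
Hence $\|\Pi F(a)-\Pi F(a')\|\ge\|\Omega-\Omega'\|/4$. The receiver picks data that minimize $\|\Pi Z_a-\Pi F(a')\|$ over the compact set of possible data, and outputs their intensity $\hat\Omega$. Then $\|\hat\Omega-\Omega\|\le8\|\Pi E_a\|$, and (\ref{eq:errors}) implies
\begin{align}
\E\|\hat\Omega-\Omega\|^2\le cn/\rho.
\label{eq:intensity}
\end{align}

\subsection{Reducible Pulses}
Here $\Omega$ and $\varphi$ take constant values $\Omega_k$ and $\varphi_k$ on $T_k$. The map from $U^n$ to $(b^T\U_k)_{k=1}^n$ is triangular with diagonal $b_0\ne0$. Passing to polar coordinates gives
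\begin{align}
h(\Omega^n,\varphi^n)=h(U^n)+n\log(2|b_0|^2)\ge-cn.
\label{eq:hinput}
\end{align}
We have $\mu=\kappa\nu$ with $\kappa=|\gamma(\omega)|^2/4$. Form the operators (\ref{eq:J}) with $\mu$ in place of $\nu$. This gives $J\equiv G^*\Sigma^{-1}G=J_n(\kappa\rho)$. The estimate $\hat\varphi^n=(\Id+J)^{-1}G^*\Sigma^{-1}Z_\varphi$ satisfies
\begin{align}
(\Id+J)^{1/2}(\hat\varphi^n-\varphi^n)=-(\Id+J)^{-1/2}\varphi^n+LB+LE_\varphi
\label{eq:phaseerr}
\end{align}
where $L=(\Id+J)^{-1/2}G^*\Sigma^{-1}$. Since $L\Sigma L^*\preceq\Id$, we have $\E\|LB\|^2\le n$ and $\|L\|^2\le\rho$. By (\ref{eq:errors}), the vector (\ref{eq:phaseerr}) has mean energy at most $cn$. Therefore
\begin{align}
I(U^n;Y,\Theta_0,V)&\stackrel{(a)}{\ge}h(\Omega^n,\varphi^n)-h(\Omega^n-\hat\Omega^n)-h(\varphi^n-\hat\varphi^n)\nonumber\\
&\stackrel{(b)}{\ge}\frac n2\log\rho+\frac12\log\det(\Id+J)-cn\nonumber\\
&\stackrel{(c)}{\ge}\frac n2\log\rho+\frac12\log\det(\Id+J_n(\rho))-cn.
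\end{align}
Step $(a)$ uses data processing and the fact that conditioning reduces entropy. Step $(b)$ uses (\ref{eq:intensity})--(\ref{eq:phaseerr}) and the Gaussian maximum-entropy bound. Step $(c)$ uses $J_n(\kappa\rho)\succeq\min(1,\kappa)J_n(\rho)$. With (\ref{eq:genie}) and Lemma~\ref{lem:det}, this is the lower bound in (\ref{eq:main2}).

\subsection{Irreducible Pulses}
We show that the intensity alone carries all $2n$ real dimensions. Define the row vector and the $2\times2$ matrix
\begin{align}
r_t(z)=\Big(\sum_i\re b_i(t)\,z^i,\;-\sum_i\im b_i(t)\,z^i\Big),\qquad
\mathsf M(z)=\int_{T_0}r_t(z)^*r_t(z)\,|g_t(\omega)|^2dt.
\end{align}

\begin{lemma}
\label{lem:rank}
If $g$ is irreducible, there are $\omega$ and $M$, depending only on $g$, for which $\int_0^1\log\det\mathsf M(e^{j2\pi f})\,df>-\infty$.
\end{lemma}
\begin{IEEEproof}
The pairs $(t,t')$ for which $g_t,g_{t'}\ne0$ and $R=g_t/g_{t'}$ is not a monomial have positive measure. For such a pair, near $z=0$,
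\begin{align}
zR'(z)/R(z)=d+\tau z^l+\cdots
\end{align}
with an integer $d$, $\tau\ne0$ and $l\ge1$. Suppose $g_t(\omega)g_{t'}(\omega)\ne0$, and let $D_{t,t'}(z)$ be the determinant with rows $r_t(z)$ and $r_{t'}(z)$. For real $z$,
\begin{align}
D_{t,t'}(z)=\im\left[\frac{g_t(\omega z)}{g_t(\omega)}\left(\frac{g_{t'}(\omega z)}{g_{t'}(\omega)}\right)^*\right].
\end{align}
If this polynomial is zero, then $R(\omega z)/R(\omega)$ is real on the real axis. So is its logarithmic derivative, and hence $\tau\omega^l$ is real. Each pair therefore excludes only finitely many $\omega$.

By Fubini's theorem, there is an $\omega$ for which $D_{t,t'}$ is defined and nonzero for a set of pairs of positive measure. For large $M$, a subset of positive measure lies in $T_0\times T_0$. The Cauchy--Binet formula gives
\begin{align}
\det\mathsf M(z)=\frac12\int_{T_0}\int_{T_0}|D_{t,t'}(z)|^2\,|g_t(\omega)g_{t'}(\omega)|^2\,dt\,dt'.
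\end{align}
On the unit circle this is a nonzero trigonometric polynomial, so its logarithm is integrable.
\end{IEEEproof}

Regard the data as $u\in\mathbb R^{2n}$ and let $\mathcal Du$ be the linear term of (\ref{eq:Omega}). Since $|x_0(t+k)|=|g_t(\omega)|/2$, Parseval's identity gives
\begin{align}
\|\mathcal Du\|^2=\int_0^1\hat u(z)^*\,\mathsf M(z)\,\hat u(z)\,df,\qquad\hat u(z)=\sum_{k=1}^n\begin{pmatrix}\re u_k\\\im u_k\end{pmatrix}z^k,\qquad z=e^{j2\pi f}.
\end{align}
Thus $\mathcal D^*\mathcal D$ is the covariance matrix of $n$ successive samples of a stationary bivariate process with spectral density $\mathsf M$. The one-step prediction error matrix of such a process has determinant $\exp\int_0^1\log\det\mathsf M\,df$ \cite{WM}. Prediction from a finite past is no better, so Lemma~\ref{lem:rank} gives $\det(\mathcal D^*\mathcal D)\ge e^{-cn}$.

Let $O:\Hs\to\mathbb R^{2n}$ give orthonormal coordinates of the projection onto the range of $\mathcal D$. Then $\Psi(u)=O\,\Omega(u)$ is a quadratic map of $\mathbb R^{2n}$ into itself, and
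\begin{align}
|\det\Psi'(0)|=\det(\mathcal D^*\mathcal D)^{1/2}\ge e^{-cn}.
\end{align}
The two columns of $\Psi'(u)$ that belong to $u_k$ are affine functions of the $u_l$ with $|l-k|<m$. Hence $\det\Psi'(u)$ has degree at most $4m$ in each real coordinate.

If $x$ is uniform on $[-\eta_0,\eta_0]$ and $z\in\mathbb C$, then
\begin{align}
\E\log|x-z|\ge\log|z|-\log(2e).
\label{eq:log}
\end{align}
For $|z|\ge2\eta_0$ this holds because $|x-z|\ge|z|/2$. For $|z|<2\eta_0$ it holds because $\E\log|x-z|\ge\E\log|x|=\log(\eta_0/e)$. Factoring $\det\Psi'$ in one coordinate at a time and applying (\ref{eq:log}) to each root gives
\begin{align}
\E\log|\det\Psi'(U^n)|\ge\log|\det\Psi'(0)|-8mn\log(2e)\ge-cn.
\label{eq:jac}
\end{align}
By B\'ezout's theorem, $2n$ equations of degree at most two in $2n$ unknowns have at most $2^{2n}$ nonsingular solutions. Since $\det\Psi'\ne0$ almost everywhere, we obtain
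\begin{align}
I(U^n;Y,\Theta_0,V)&\stackrel{(a)}{\ge}h(\Psi(U^n))-h(O\Omega-O\hat\Omega)\nonumber\\
&\stackrel{(b)}{\ge}h(U^n)+\E\log|\det\Psi'(U^n)|-2n\log2-n\log(c/\rho)\nonumber\\
&\stackrel{(c)}{\ge}n\log\rho-cn.
\end{align}
Step $(a)$ is data processing. Step $(b)$ uses the change-of-variables formula for a map with at most $2^{2n}$ branches, together with (\ref{eq:intensity}) and the maximum-entropy bound. Step $(c)$ uses (\ref{eq:jac}). With (\ref{eq:genie}), this is the lower bound in (\ref{eq:main1}), and Theorem~\ref{thm:main} is proved.

\section{Evaluation of the Phase Term}
\label{sec:eval}
In this section $p$ is supported on $[0,1]$ and a hat denotes the Fourier transform. If $w\,d\nu=k(t)dt$ for a filter $w$ in (\ref{eq:eps}), then $\E[(\int wB\,d\nu)^2]=\int|\hat k|^2S\,df$.

\subsection{Proof of Corollary~\ref{cor:rect}}
This is the computation behind Salz's formula for decision feedback \cite{Salz}. Here $\nu$ is Lebesgue measure and $|\hat p|^2=\operatorname{sinc}^2$. In (\ref{eq:linear}), the sequence $\Phi_k-\langle w(\cdot-k),Z\rangle$ is stationary with spectral density
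\begin{align}
\Big|1-\sum_l\hat w(f+l)^*\,\hat p(f+l)\Big|^2+\sum_l|\hat w(f+l)|^2\left(S(f+l)+1/\rho\right).
\label{eq:psd}
\end{align}
The pointwise minimum is $1/(1+\mathcal J(f))$, where $\mathcal J(f)$ is the sum in (\ref{eq:rect}).

The admissible $\hat w$ are dense among the Hermitian functions in $L^2((S+1/\rho)df)$. Indeed, if $y$ is orthogonal to the transforms of all derivatives of smooth compactly supported functions, then the tempered distribution $f\,y(f)(S(f)+1/\rho)$ is zero. Also, (\ref{eq:psd}) depends continuously on $\hat w$ as a map from this space to $L^1[0,1]$, since $\sum_l|\hat p(f+l)|^2=1$.

Hence the error of estimating $\Phi_k$ from all admissible filter outputs has spectral density $1/(1+\mathcal J)$. The one-step prediction error of this error sequence is $\epsilon^2$. The Kolmogorov--Szeg\H{o} formula gives $-\log\epsilon^2=\int_0^1\log(1+\mathcal J)\,df$, as required.

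\subsection{Proof of Corollary~\ref{cor:power}}
We start with a general lower bound on $\epsilon^2$. For a real, compactly supported Lipschitz function $\theta$, put
\begin{align}
J_\theta=\rho\int(1_{[0,1]}-\theta)^2d\nu+\int\frac{|\hat\theta|^2}{S}\,df.
\end{align}
Write $w_0=\int w(1_{[0,1]}-\theta)d\nu+\int w\theta\,d\nu$. The Parseval and Cauchy--Schwarz relations show that the last two terms of (\ref{eq:eps}) sum to at least $w_0^2/J_\theta$. Minimizing over $w_0$ gives
\begin{align}
\epsilon^2\ge1/(1+J_\theta).
\label{eq:dual}
\end{align}

Under the assumptions of the corollary, (\ref{eq:holder}) holds for $0<s<\min(1,(\alpha-1)/2)$. Let $\delta=\frac12\rho^{-1/(\alpha+2\zeta)}$. Take for $\theta$ the convolution of $1_{[0,1]}$ with a fixed smooth probability density of compact support, scaled to width $\delta$. Then
\begin{align}
J_\theta=O(\rho\delta^{2\zeta+1})+O(\delta^{1-\alpha})=O(\delta^{1-\alpha}).
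\end{align}
For the other direction, fix a smooth $k$ supported in $1/2\le|t|\le1$ with $\int_0^\infty k\,dt=1$. Choose its part on $t<0$ so that the moments of $k$ of orders $0,\ldots,\lceil\alpha\rceil$ vanish. The filter $w\,d\nu=\delta^{-1}k(t/\delta)dt$ makes the first two terms of (\ref{eq:eps}) zero, and so
\begin{align}
\epsilon^2\le\int|\hat k(\delta f)|^2S(f)\,df+O(\rho^{-1}\delta^{-1-2\zeta})=O(\delta^{\alpha-1}).
\end{align}
Thus $\epsilon^2\asymp\rho^{-(\alpha-1)/(\alpha+2\zeta)}$, and (\ref{eq:main2}) gives the result.

\subsection{Proof of Corollary~\ref{cor:wiener}}
Condition (\ref{eq:holder}) holds with $s=1/2$ and $\Lambda=2\pi$. We use the two-sample detector of \cite{GK14}, namely
\begin{align}
w=\frac{1_{[0,\delta]}}{\nu([0,\delta])}-\frac{1_{[-\delta,0]}}{\nu([-\delta,0])}.
\end{align}
It gives $\epsilon^2\le4\pi\beta\delta+2/(\rho\mathcal E(\delta))=(4\pi+2)\beta\delta$.

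Next let $\theta$ be the convolution of $1_{[0,1]}$ with the uniform density on whichever of $[0,\delta]$ and $[-\delta,0]$ has $\nu$-measure $\mathcal E(\delta)$. Then
\begin{align}
J_\theta\le2\rho\,\mathcal E(\delta)+\frac1{2\pi\beta}\int\theta'(t)^2dt\le\frac3{\beta\delta}.
\end{align}
Since $\beta\delta\le1$, (\ref{eq:dual}) gives $\epsilon^2\ge\beta\delta/4$. The corollary follows from (\ref{eq:main2}).

\section{Conclusion}
\label{sec:conc}
For time-limited pulses and H\"older Gaussian phase noise with stationary increments, we found the capacity of the waveform channel to within a constant. Phase noise can reduce the pre-log only when the pulse is reducible. In that case amplitude modulation contributes $\frac12\log\rho$, and the contribution of phase modulation is set by a linear estimation problem.

The gap has not been optimized and may be large, for instance when the overlap is slight. The upper bounds hold for every multi-sample receiver, whereas the lower bounds assume access to the whole waveform. Rates are per symbol and not per unit bandwidth. Non-Gaussian phase noise and pulses of unbounded duration are not covered.

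\end{document}
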